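\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\hu}{\hat{u}}
\newcommand{\fin}{F^{-1}}
\newcommand{\gin}{G^{-1}}
\newcommand{\dd}[1]{\,\mathrm{d}#1}
\newcommand{\heading}[1]{\begin{center}\textbf{#1}\end{center}}

\begin{document}

\begin{center}
\textit{A SHORT PROOF OF THE STOURM--BAX THEOREM ON ADVERTISER PROFITS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A platform that charges for annoying ads needs to know whether the charge will hurt its advertisers. The main theorem of Stourm and Bax gives a condition under which it helps them. Suppose bids are i.i.d.\ with a continuous density, and so are bids net of the charge. If, at all sufficiently high quantiles, net bids are nonnegative and have strictly lower density than bids, then the charge raises expected advertiser profit once enough advertisers compete. Expected profit without the charge must be finite, a tacit assumption that we show is necessary.

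We give a short, self-contained proof. It uses the classical observation that the winner's profit is the length of the set of prices that exactly one advertiser would pay. A substitution and Bernoulli's inequality do the rest. The proof also supplies a comparison missing from the original argument and gives an explicit sufficient number of advertisers.
\end{abstract}

\heading{1. INTRODUCTION}

An ad that irritates viewers costs its publisher future audience. Abrams and Schwarz (2008) proposed billing that cost to the advertiser and ranking ads by their bids net of the charge. For a single ad slot, Stourm and Bax (2017) call this mechanism the Pigovian second-price auction (PSP), and they compare it with the ordinary second-price auction (SP). Their main result, Theorem 1, concerns i.i.d.\ advertisers whose bids and net bids have continuous densities. It says that PSP gives advertisers more expected profit than SP when there are enough of them, provided that net bids are nonnegative and more dispersed than bids in the right tail.

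This paper proves that theorem in less than a page. The original argument follows the winner and the runner-up jointly, which leads to double integrals and a case analysis. We instead fix a price and ask whether exactly one bid exceeds it. Each expected profit becomes a single integral, and the dispersion hypothesis becomes a pointwise comparison of the two integrands. The strict inequality needs expected SP profit to be finite. Otherwise, as we show, both expected profits are infinite.

The link between dispersion and the winner's profit is well known (Li 2005, Ganuza and Penalva 2010, Katzman, Reif, and Schwartz 2010). For example, Kochar, Li, and Xu (2007) show that the excess wealth order ranks the gap between the top two draws at every sample size. Schweizer and Szech (2017) develop further dispersion orders, which classify the effects of releasing information when signal spaces are finite and bidders are numerous. The Stourm--Bax condition compares two distributions only above one quantile, so a proof must also control the losses that can occur below it.

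The ingredients of our proof are not new. The integral formula for an expected gap between order statistics goes back to Pearson (1902), and our counting derivation is the one in Tsirelson (2019, Lemmas 5 and 6), restricted to nonnegative prices. Passing to quantiles and separating the tail from the rest are ideas from Stourm and Bax's own proof. The last step is an instance of the familiar principle that high moments are governed by the right end of the support (see, e.g., B\"urgin, Epperlein, and Wirth 2021). Our contribution is to combine these into a short and complete argument, which assumes no result from any of these papers.

Section 2 sets up the two auctions. Section 3 states and proves the theorem. Section 4 compares the proof with the original, which is the only earlier one we know. Section 5 works out two examples, and Section 6 concludes.

\heading{2. AUCTION MECHANISMS}

There are $n\ge2$ advertisers. Advertiser $i$ values the slot at $v_i$, and showing its ad costs the platform $z_i$. Both auctions are truthful, so its bid is $v_i$ and its adjusted bid is $a_i=v_i-z_i$. Let $w,s$ index the largest and second-largest bids, and let $\tilde w,\tilde s$ do the same for adjusted bids.

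In SP, advertiser $w$ gets the slot if $v_w\ge0$ and pays $\max(v_s,0)$. In PSP, advertiser $\tilde w$ gets the slot if $a_{\tilde w}\ge0$ and pays $\max(a_{\tilde s},0)+z_{\tilde w}$. With $r(x_1,x_2)=\max(x_1,0)-\max(x_2,0)$, the expected total advertiser profits are
\[
S_n=E\{r(v_w,v_s)\}\ \text{ for SP},\qquad
P_n=E\{r(a_{\tilde w},a_{\tilde s})\}\ \text{ for PSP}.
\]

For instance, take bids $(5,4,2)$ and charges $(4.5,1,3)$, so that the adjusted bids are $(0.5,3,-1)$. The winner earns $1$ in SP and $2.5$ in PSP. These are the lengths of $[4,5)$ and $[0.5,3)$, the sets of prices exceeded by exactly one bid and by exactly one adjusted bid.

For a cdf $H$ with pdf $h$, let $H^{-1}(u)=\min\{t:H(t)\ge u\}$ for $0<u<1$. We will use the substitution $u=H(t)$ in the form
\begin{equation}
\int_{\{t\,:\,h(t)>0\}}\psi(H(t))\dd{t}=\int_0^1\frac{\psi(u)}{h(H^{-1}(u))}\dd{u},
\label{eq:sub}
\end{equation}
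for Borel $\psi\ge0$, reading $1/0$ as $\infty$. This holds for every pdf. Indeed, if $U$ is uniform on $(0,1)$, then $X=H^{-1}(U)$ has pdf $h$ and $H(X)=U$, so both sides equal $E\{\psi(H(X))/h(X)\}$.

\heading{3. THE THEOREM ON ADVERTISER PROFITS}

The intuition is as follows. Where a density is lower, a given band of quantiles covers a longer range of prices, and so yields more profit. PSP therefore gains on the quantiles above some level $\hu$, though it may lose on those below. Quantile $u$ carries a weight proportional to $u^{n-1}(1-u)$, so the gain prevails as $n$ grows.

\medskip
\noindent\textbf{Theorem 1} \textit{Let the bids be i.i.d.\ with pdf $f$ and cdf $F$, and let the adjusted bids be i.i.d.\ with pdf $g$ and cdf $G$. Suppose there is $\hu\in(0,1)$ such that $\gin(\hu)\ge0$, $f$ is continuous at every $t$ with $\hu<F(t)<1$, and}
\begin{equation}
g(\gin(u))<f(\fin(u))\quad\textit{for all }u\in(\hu,1).
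\label{eq:disp}
\end{equation}
\textit{Then there is a finite $\hat n(F,G)$ such that, for every $n\ge\hat n(F,G)$, either $P_n>S_n$ or $P_n=S_n=\infty$.}

\medskip
\noindent\textit{Proof.} Let $p(u)=nu^{n-1}(1-u)$. The profit $r(v_w,v_s)$ is the length of $\{t\ge0:v_s\le t<v_w\}$, the set of nonnegative prices exceeded by exactly one bid. Exactly one bid exceeds $t$ with probability $p(F(t))$. The same reasoning applies to adjusted bids, so by Tonelli's theorem
\begin{equation}
S_n=\int_0^\infty p(F(t))\dd{t},\qquad P_n=\int_0^\infty p(G(t))\dd{t}.
\label{eq:count}
\end{equation}

For PSP, every $t$ with $G(t)>\hu$ is positive, because $\gin(\hu)\ge0$. Keep only these prices and apply Equation \ref{eq:sub}:
\begin{equation}
P_n\ge\int_{\hu}^1\frac{p(u)}{g(\gin(u))}\dd{u}.
\label{eq:psp}
\end{equation}

For SP, the prices $t\ge0$ with $F(t)\le\hu$ form a set of finite length $L$, on which $p(F(t))\le n\hu^{n-1}$. Prices with $F(t)=1$ contribute nothing. Every remaining price $t$ has $f(t)>0$: at $x=\fin(F(t))$ the pdf is continuous and, by Inequality \ref{eq:disp}, positive, so $F(t)=F(x)$ forces $t=x$. Hence Equation \ref{eq:sub} gives
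\begin{equation}
S_n\le n\hu^{n-1}L+\int_{\hu}^1\frac{p(u)}{f(\fin(u))}\dd{u}.
\label{eq:sp}
\end{equation}

By Inequality \ref{eq:disp}, $\delta(u)=1/g(\gin(u))-1/f(\fin(u))$ is positive on $(\hu,1)$. On that interval, Bernoulli's inequality gives $(u/\hu)^{n-1}\ge(n-1)(u-\hu)$. So Inequalities \ref{eq:psp} and \ref{eq:sp} yield
\[
P_n\;\ge\;S_n-n\hu^{n-1}L+\int_{\hu}^1p(u)\delta(u)\dd{u}
\;\ge\;S_n+n\hu^{n-1}\bigl[(n-1)K-L\bigr],
\]
where $K=\int_{\hu}^1(u-\hu)(1-u)\delta(u)\dd{u}\in(0,\infty]$. Neither $K$ nor $L$ depends on $n$, and the bracket is positive whenever
\begin{equation}
n>1+L/K.
\label{eq:n}
\end{equation}
For these $n$, $P_n>S_n$ if $S_n$ is finite, and $P_n=\infty$ otherwise. $\square$

\medskip
The hypotheses of Stourm and Bax imply ours. They ask that both pdfs be continuous. Taking $\hu>0$ loses nothing, since their conditions persist when $\hu$ is raised, and their condition $\fin(\hu)<\infty$ is automatic. Their Theorem 5, on advertisers who choose among several ads, is the same statement applied to the distributions for the chosen ads, so it is covered too.

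The alternative $P_n=S_n=\infty$ is absent from their statement, but it cannot be dropped. Since $F(t)^{n-1}\to1$ as $t\to\infty$, Equation \ref{eq:count} shows that $S_n$ is finite exactly when $\int_0^\infty(1-F(t))\dd{t}=E\{\max(v_i,0)\}$ is finite. If $v_i$ and $z_i$ are independent standard Cauchy variables, then $a_i$ is distributed as $2v_i$, and all their hypotheses hold with $\hu=1/2$. Yet both expected profits are infinite for every $n$. Thus Theorem 1 gives their conclusion in every case in which it is true.

\heading{4. COMPARISON WITH THE ORIGINAL PROOF}

Appendix A of Stourm and Bax derives the joint density of the top two quantiles $u_1\ge u_2$ and writes $P_n-S_n$ as a double integral. It splits this into a part I, where $u_2\le\hu$, and a part II, where $u_2\ge\hu$. Part I is bounded below using Markov's inequality, two cases for the position of $u_1$, a further decomposition of the gap at $\hu$, and an argument comparing intervals that carry equal areas. A second use of the area argument shows that II is positive. Both parts use $\fin(\hu)\ge0$, which is not among the stated hypotheses.

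The proof in Section 3 has one variable of integration. It needs no joint density, no tail probability estimate, and no area argument. A gap that straddles the quantile $\hu$ needs no special treatment, because each price in the gap is counted separately. Negative bids are handled by starting the integrals at zero.

The original argument also stops one step short. It shows that
\[
\mathrm{I}\ge-\frac{2\fin(\hu)}{(n+1)(1-\hu)}\qquad\text{and}\qquad\mathrm{II}>0,
\]
but II depends on $n$ as well, and the two are never compared. To see that this matters, take $\hu=1/2$ and
\[
\fin(u)=1+\log\frac{u}{1-u},\qquad \gin(u)=\fin(u)+1-(1-u)^2.
\]
Both pdfs are continuous, $\gin(\hu)>0$, and $\delta(u)=2(1-u)>0$, so the hypotheses hold. The bound on I is $-4/(n+1)$. Since $1-u_2$ has the $Beta(2,n-1)$ distribution,
\[
\mathrm{II}\le E\{(1-u_2)^2\}=\frac{6}{(n+1)(n+2)}<\frac{4}{n+1}.
\]
So these estimates do not establish $\mathrm{I}+\mathrm{II}>0$ for any $n$. Completing that route requires a sharper bound on I and a quantitative lower bound on II. In Section 3 the comparison takes one line, because the bounds on the gain and the loss share the factor $n\hu^{n-1}$.

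\heading{5. TWO EXAMPLES}

Stourm and Bax model the tradeoff between effectiveness and nuisance by $z_i=\theta cv_i+(1-\theta)y_i$, where $0<\theta<1$, $c\ge0$, and $y_i$ is independent of $v_i$. They use approximations to estimate how many advertisers are needed. Inequality \ref{eq:n} gives numbers that provably suffice, though they may be far from the smallest such numbers.

\medskip
\noindent\textbf{5.1 Example 1: uniform distributions}

Let $v_i$ and $y_i$ be uniform on $[0,1]$, and assume $c\theta<1$. The pdf $f$ jumps at $0$ and $1$, which Theorem 1 permits. Put $\alpha=1-c\theta$, $\beta=1-\theta$, and $\varepsilon=\alpha\beta/2$. For $0\le x\le\min(\alpha,\beta)$, we have $1-G(\alpha-x)=x^2/(2\alpha\beta)$. With $\hu=1-\varepsilon$, this gives $\gin(\hu)=\alpha\theta>0$ and $g(\gin(u))=\sqrt{(1-u)/\varepsilon}<1$ on $(\hu,1)$. Here $L=1-\varepsilon$, and substituting $1-u=\varepsilon q$ gives
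\[
K=\varepsilon^3\int_0^1(1-q)(\sqrt q-q)\dd{q}=\frac{\varepsilon^3}{10}.
\]
So $P_n>S_n$ whenever $n>1+10(1-\varepsilon)/\varepsilon^3$.

\medskip
\noindent\textbf{5.2 Example 2: normal distributions}

Let $v_i$ and $y_i$ be normal. Write $v_i\sim N(\mu_v,\sigma_v^2)$ and $a_i\sim N(\mu_a,\sigma_a^2)$, and assume $\sigma_a>\sigma_v>0$. With $\varphi$ and $\Phi$ the standard normal pdf and cdf,
\[
\delta(u)=\frac{\sigma_a-\sigma_v}{\varphi(\Phi^{-1}(u))}\ge\sqrt{2\pi}\,(\sigma_a-\sigma_v).
\]
Take $\hu=G(0)$. Then $L=\max(\mu_v-\sigma_v\mu_a/\sigma_a,\,0)$ and $K\ge\sqrt{2\pi}\,(\sigma_a-\sigma_v)(1-\hu)^3/6$. So $P_n>S_n$ whenever
\[
n>1+\frac{6\max(\mu_v-\sigma_v\mu_a/\sigma_a,\,0)}{\sqrt{2\pi}\,(\sigma_a-\sigma_v)\,\Phi(\mu_a/\sigma_a)^3}.
\]
In particular, two advertisers suffice if also $\mu_a/\sigma_a\ge\mu_v/\sigma_v$.

\heading{6. CONCLUSION}

Measuring profit one price at a time reduces the Stourm--Bax theorem to a comparison of two single integrals. Under their hypotheses, and with finite expected SP profit, PSP is strictly better for advertisers as a group once $n>1+L/K$. The constant $L$ measures the range of prices below the tail, and $K$ measures the extra dispersion within it.

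Two directions seem worth pursuing. One is to sharpen the threshold for particular markets by working directly with Equation \ref{eq:count}. The other is to treat independent advertisers with different distributions. Counting prices still gives a single integral in that setting, but there is no common quantile scale on which to compare the auctions.

\heading{REFERENCES}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Abrams, Z., and M. Schwarz (2008). Ad auction design and user experience. \textit{Applied Economics Research Bulletin}, Special Issue I (Auctions), 98--105.
\item B\"urgin, V., J. Epperlein, and F. Wirth (2021). Remarks on the tail order on moment sequences. arXiv:2104.10572.
\item Ganuza, J.-J., and J. S. Penalva (2010). Signal orderings based on dispersion and the supply of private information in auctions. \textit{Econometrica} 78(3), 1007--1030.
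\item Katzman, B., J. Reif, and J. Schwartz (2010). The relation between variance and information rents in auctions. \textit{International Journal of Industrial Organization} 28(2), 127--130.
\item Kochar, S., X. Li, and M. Xu (2007). Excess wealth order and sample spacings. \textit{Statistical Methodology} 4(4), 385--392.
\item Li, X. (2005). A note on expected rent in auction theory. \textit{Operations Research Letters} 33(5), 531--534.
\item Pearson, K. (1902). Note on Francis Galton's problem. \textit{Biometrika} 1(4), 390--399.
\item Schweizer, N., and N. Szech (2017). Revenues and welfare in auctions with information release. \textit{Journal of Economic Theory} 170, 86--111.
\item Stourm, V., and E. Bax (2017). Incorporating hidden costs of annoying ads in display auctions. \textit{International Journal of Research in Marketing}. arXiv:1411.0710.
\item Tsirelson, B. (2019). Expected difference of order statistics in terms of hazard rate. arXiv:1911.06870.
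\end{list}

\end{document}
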